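# The Exact Network Error of Cooperative SGD: A $K^{-3/4}$ Law with an Isotonic Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Joshi bound the non-convex error of Cooperative SGD by a term for fully synchronous SGD plus a network error. Their network error is quadratic in the learning rate, and of order $1/K$ after $K$ tuned iterations. Because the synchronous term is loose by a constant factor, this bound and its successors do not tell us how much is actually lost by communicating less. We determine that loss for every communication period, mixing matrix and number of auxiliary variables, under a mild non-degeneracy condition. The worst-case error exceeds that of synchronous SGD by a term of order $\eta^{3/2}$, or $K^{-3/4}$ after tuning. Matching upper and lower bounds give its exact coefficient, which is the residual of an isotonic regression on the causal order of the gradient computations. Two networks with the same eigenvalue magnitudes and the same leading-order consensus distance can have coefficients that differ by a factor $\sqrt{m/2}$, where $m$ is the number of workers.

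## 1 Introduction

Distributed SGD saves communication by letting the workers' models disagree. Periodic averaging (PASGD), decentralized SGD (D-PSGD) and elastic averaging (EASGD) all work this way, and the Cooperative SGD framework of Wang & Joshi (2018) contains all three. This paper asks how much larger their worst-case error is than that of fully synchronous SGD.

**The Error Decomposition.** For $m$ workers, effective learning rate $\gamma$ and initial gap $\Delta$, put
$$A=\frac{\Delta}{\gamma K}+\frac{\gamma L\sigma^2}{2m}.\tag{1}$$
Theorem 1 of Wang & Joshi (2018) bounds the average squared gradient norm by
$$2A+\gamma^2L^2\sigma^2\Big(\frac{1+\zeta^2}{1-\zeta^2}\tau-1\Big)\Big(1+\frac vm\Big)^2.\tag{2}$$
They call the second term the network error and use it to rank and design algorithms. However, synchronous SGD already achieves $(1+O(\gamma))A$ (Ghadimi & Lan, 2013). For small $\gamma$, the slack in the first term of (2) is much larger than the whole second term.

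**Later Upper and Lower Bounds.** Koloskova et al. (2020) obtained rates of the form $O(K^{-1/2}+K^{-2/3})$, with the network entering only the lower-order terms. Takezawa et al. (2026) replaced the spectral gap in the $K^{-2/3}$ term by $\frac1m\sum_{l\ge2}\lambda_l^2/(1-\lambda_l^2)$. Versini et al. (2026) analyze D-PSGD on strongly convex, four times differentiable objectives.

Woodworth et al. (2020) and Glasgow et al. (2022) proved lower bounds for PASGD on convex problems by exploiting the bias of local iterates. Fradin et al. (2025) note the absence of a non-convex counterpart. For serial non-convex SGD, Drori & Shamir (2020) match the upper bound within a factor $2\sqrt2$. Any bound that loses a constant factor in the leading term leaves the difference from synchronous SGD undetermined.

**Main Contributions.**

1. We prove that the worst-case error is $A+\varrho\,\gamma L\sigma\sqrt A+o(\gamma^{3/2})$, with an explicit coefficient $\varrho$ (Sections 3 and 4). Thus the first term of (2) can be halved, and no more. Once it is halved, the network error must have order $\gamma^{3/2}$.
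2. We show that $\varrho>0$ for every member of the framework that is not fully synchronous. With the best learning rate, the loss is of exact order $K^{-3/4}$.
3. We evaluate $\varrho$ for existing algorithms (Section 5). The elasticity recommended by Wang and Joshi is asymptotically optimal. Their threshold for preferring D-PSGD to PASGD can give the wrong ranking for every $m,\tau\ge2$.
4. We show that pure delay has $\varrho=0$, so the $K^{-3/4}$ term can be removed on any connected network by leaving the framework (Section 6).

Several tools are borrowed. Drori & Shamir (2020) place each noise term in a fresh coordinate. Our objective is smoothed by the envelope of Lasry & Lions (1986). Keeping the slack in the descent inequality is standard in performance estimation (Taylor et al., 2017). The polytope of Section 3 is the order polytope of Stanley (1986).

## 2 Preliminaries

**Notation.** Norms are Euclidean and $t_+=\max\{t,0\}$. There are $m$ workers and $v$ auxiliary variables. We set $n=m+v$ and $J=\mathbf 1\mathbf 1^\top/n$.

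**Cooperative SGD.** The algorithm $\mathcal A(\tau,W,v)$ keeps $n$ models as the columns of $X_k$, all initialized at $u_1$. The first $m$ columns are the workers' models $x_k^{(i)}$. The update is
$$X_{k+1}=(X_k-\eta G_k)W_k,$$
where $W_k=W$ if $\tau$ divides $k$, and $W_k=I$ otherwise. The first $m$ columns of $G_k$ are the workers' stochastic gradients and the rest are zero. The averaged model is $u_k=X_k\mathbf 1/n$, and the effective learning rate is $\gamma=m\eta/n$.

**Events and Weights.** An *event* $e=(s,j)$ is the computation of a stochastic gradient $g_e$ by worker $j$ at time $s\ge1$, at the point $x_e=x_s^{(j)}$. For $s<k$ define
$$c_{k,i}(s,j)=n\,(W_sW_{s+1}\cdots W_{k-1})_{ji}.$$
Unrolling the update, with sums over the events before time $k$, gives
$$u_k=u_1-\frac\gamma m\sum_e g_e,\qquad x_k^{(i)}=u_1-\frac\gamma m\sum_e c_{k,i}(e)\,g_e.\tag{3}$$
Fully synchronous SGD is the case $c\equiv1$.

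## 3 The Isotonic Coefficient

Write $e\to(k,i)$ if $e$ occurs before time $k$ and $c_{k,i}(e)\ne0$. This means that $g_e$ enters the point at which event $(k,i)$ is computed. Let $P_k$ be the set of functions $\pi$ on the events before time $k$ such that
$$0\le\pi\le1,\qquad \pi(e)\ge\pi(e')\quad\text{whenever }e\to e'.\tag{4}$$
Such weights never count a gradient more than the averaged model does, or more than a gradient on which it depends.

**Definition 1.** The *isotonic coefficient* of $\mathcal A(\tau,W,v)$ is
$$\varrho=\lim_{K\to\infty}\frac1{Km}\sum_{k=1}^K\sum_{i=1}^m\varrho_{k,i},\qquad\text{where}\quad \varrho_{k,i}=\frac1m\min_{\pi\in P_k}\|c_{k,i}-\pi\|.$$

Each minimum is a bounded isotonic regression. Lemma 1 in the Appendix shows that the limit exists, and that keeping only the last $T$ time steps changes it by an amount exponentially small in $T$.

The choice $\pi\equiv1$ gives the usual consensus distance, since $\gamma\sigma\|c_{k,i}-1\|/m$ is the root mean square of the noise in $x_k^{(i)}-u_k$ when each gradient has variance $\sigma^2$. For D-PSGD this choice and Jensen's inequality give
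$$\varrho^2\le\frac1m\sum_{t\ge1}\|W^t-J\|_F^2=\frac1m\sum_{l\ge2}\frac{\lambda_l^2}{1-\lambda_l^2}.\tag{5}$$

## 4 Exact Convergence Analysis

### 4.1 Assumptions

Fix $L,\sigma,\Delta>0$.

1. (Smoothness) $\nabla F$ is $L$-Lipschitz.
2. (Initial gap) $F(u_1)-\inf F\le\Delta$.
3. (Noise) $g_e=g(x_e;\xi_e)$ with i.i.d. samples $\xi_e$. For every $x$, $\mathbb E\,g(x;\xi)=\nabla F(x)$ and $\mathbb E\|g(x;\xi)-\nabla F(x)\|^2\le\sigma^2$.
4. (Mixing) $W$ is symmetric, $W\mathbf 1=\mathbf 1$, and $\zeta=\|W-J\|_{\rm op}<1$.
5. (Non-degeneracy) For every worker $i$ there is a worker $j$, possibly $j=i$, with $W_{ji}\ne0$.

Assumptions 1–4 are those of Theorem 1 of Wang & Joshi (2018). Assumption 5 is needed only for the lower bound. It holds whenever $v=0$, and whenever every worker keeps part of its own model, as in EASGD.

The *worst-case error* is
$$\mathcal E_K(\gamma)=\sup\ \frac1K\sum_{k=1}^K\mathbb E\|\nabla F(u_k)\|^2,$$
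where the supremum is over all dimensions and all instances satisfying Assumptions 1–3.

### 4.2 Main Results

**Theorem 1 (Exact network error).** *Fix $m$, an algorithm $\mathcal A(\tau,W,v)$ satisfying Assumptions 4 and 5, and $c_0>0$. As $\gamma\to0$, uniformly over $K\ge c_0\gamma^{-2}$,*
$$\mathcal E_K(\gamma)=\underbrace{A}_{\text{synchronous SGD}}+\underbrace{\varrho\,\gamma L\sigma\sqrt A}_{\text{network error}}+O\big(\gamma^{3/2+1/25}\big),\tag{6}$$
*with $A$ as in (1). The lower bound is attained by a finite-sum problem. On that problem, with probability as close to one as desired, every one of $\|\nabla F(u_1)\|^2,\dots,\|\nabla F(u_K)\|^2$ has the value (6).*

In this range $A\asymp\gamma$, so the network error has order $\gamma^{3/2}$ when $\varrho>0$. The proofs of this and all later statements are in the Supplemental Material.

**Proposition 1 (Only synchrony is free).** *Under Assumption 4, $\varrho=0$ if and only if $c\equiv1$.*

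**Origin of the exponent.** A disagreement of order $\gamma$ can bias the workers' gradients by order $\gamma$. In the worst case this bias points against the true gradient, whose norm is about $\sqrt A$. The network error is the product of the two. The proof of (2) splits this product into two squares, which doubles $A$ and leaves a term of order $\gamma^2$.

**Origin of the polytope.** An objective that nearly attains the term $A$ must have curvature close to $L$ along the steps of $u_k$. Convexity of $\frac L2\|x\|^2-F(x)$ then forces $F$ to be nearly quadratic at conditional expectations of $u_k$ and at their mixtures. These are the points with weights in $P_k$. A quadratic creates no bias, so only the residual $c_{k,i}-\pi$ can do harm.

**Corollary 1 (Error floor).** *As $\gamma\to0$,*
$$\limsup_{K\to\infty}\mathcal E_K(\gamma)=\frac{\gamma L\sigma^2}{2m}+\frac{\varrho\,\sigma^2(\gamma L)^{3/2}}{\sqrt{2m}}+o(\gamma^{3/2}).$$

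**Corollary 2 (Best learning rate for a finite horizon).** *As $K\to\infty$,*
$$\inf_{\gamma>0}\mathcal E_K(\gamma)=\sqrt{\frac{2L\Delta\sigma^2}{mK}}+\varrho\,m^{1/4}\sigma^{1/2}\Big(\frac{2L\Delta}{K}\Big)^{3/4}+o(K^{-3/4}).$$

Hence an algorithm with $\varrho>0$ needs on the order of $K^{3/4}$ extra iterations to match the guarantee of $K$ synchronous iterations. The iteration bound of Koloskova et al. (2020) contains a term of this order. Corollary 2 shows that it is the true excess over synchronous SGD and gives its coefficient. With $m=\tau=1$ and $v=0$, it also closes the factor $2\sqrt2$ of Drori & Shamir (2020) for constant learning rates.

## 5 Exact Analyses of Existing Algorithms

### 5.1 EASGD $\mathcal A(1,W_\alpha,1)$

Elastic averaging uses
$$W_\alpha=\begin{bmatrix}(1-\alpha)I&\alpha\mathbf 1\\ \alpha\mathbf 1^\top&1-m\alpha\end{bmatrix},\qquad 0<\alpha<\frac2{m+1}.$$
Wang and Joshi choose $\alpha=2/(m+2)$ because it minimizes (2). This choice is also nearly optimal for the true error.

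**Proposition 2 (Best elasticity).** *At $\alpha=2/(m+2)$ we have $\varrho\le\sqrt m/2$. For every admissible $\alpha$, $\varrho\ge(1-O(1/m))\sqrt m/2$.*

### 5.2 PASGD $\mathcal A(\tau,J,0)$ versus D-PSGD $\mathcal A(1,W,0)$

**Proposition 3 (Closed forms).** *Let $m\ge2$ and $s_\tau=\frac1\tau\sum_{t=0}^{\tau-1}\sqrt t$. For PASGD, $\varrho=\frac{m-1}ms_\tau$. For D-PSGD with $W=\lambda I+(1-\lambda)J$ and $-\frac1{m-1}<\lambda<1$,*
$$\varrho^2=\frac{m-1}{m^2}\Big(\frac{m\lambda^4}{1-\lambda^2}+\chi\lambda^2\Big),\qquad \chi=\begin{cases}m-1,&\lambda\ge0,\\1,&\lambda<0.\end{cases}\tag{7}$$

**The threshold.** By comparing the bounds (2), Wang and Joshi conclude that D-PSGD has the better worst-case floor whenever $\frac{\zeta^2}{1-\zeta^2}\le\frac{\tau-1}2$. For small $\gamma$, Corollary 1 gives the following instead.

- If $\frac{\zeta^2}{1-\zeta^2}<\frac{m-1}ms_\tau^2$, then D-PSGD has the lower floor for every $W$, by (5).
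- If $\frac{\zeta^2}{1-\zeta^2}>s_\tau^2$, then D-PSGD has the higher floor for $W=\zeta I+(1-\zeta)J$, by (7).

Strict concavity of the square root gives $s_\tau^2<\frac{\tau-1}2$ for all $\tau\ge2$. So their threshold is always too generous. For many workers the correct one is $s_\tau^2$, which grows like $4\tau/9$.

**Consensus distance does not determine the loss.** Take $\lambda=\pm1/m$ in (7). Both matrices have positive entries. They have the same eigenvalue magnitudes and the same $\|c_{k,i}-1\|$ for all $k$ and $i$. Neither (2) nor the bound of Takezawa et al. (2026) distinguishes them. Yet with $a=m/(m^2-1)\le1$, their squared coefficients have ratio
$$\frac{m-1+a}{1+a}\ge\frac m2 .$$

## 6 Designing Algorithms with Zero Coefficient

The proof of Theorem 1 uses only the representation (3) and three properties of the weights:

- They are periodic under time shifts.
- They approach $1$ geometrically in $k-s$.
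- Each event after time $1$ has a predecessor one step earlier.

So the theorem also covers schemes that do not come from a symmetric mixing matrix.

On any connected graph, let each worker apply each gradient once, with step $\gamma/m$, as soon as the gradient reaches it. The weights are
$$c_{k,i}(s,j)=\mathbf 1\{k-s\ge\operatorname{dist}(i,j)\},\qquad s<k,$$
and $u_k$ is defined by (3). The triangle inequality shows that $c_{k,i}\in P_k$. Hence $\varrho=0$, although the consensus distance is in general of order $\gamma$.

The scheme itself is not new. On a tree it can be run with the relay mechanism of Vogels et al. (2021), and delays are known to be cheap up to constant factors (Stich & Karimireddy, 2020). Theorem 1 adds that it matches synchronous SGD through order $\gamma^{3/2}$. By Proposition 1, no non-synchronous algorithm satisfying Assumptions 4 and 5 does so, however many auxiliary variables it uses.

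## 7 Concluding Remarks

We determined the leading difference between the worst-case errors of Cooperative SGD and synchronous SGD. It comes from gradients that are over-weighted or weighted out of causal order, and delay alone does not contribute to it.

The expansion holds for a fixed algorithm, and its remainder depends on $m,\tau,W$ and $v$. The hard instance depends on $\gamma$ and $K$, has very high dimension, and has noise that varies with the query point. All of this is allowed by the assumptions behind (2). The corresponding questions in bounded dimension, or with additive noise, remain open.

---

# Supplemental Material

## A Proof Preliminaries

Writing $F(x)=\frac{\sigma^2}L\tilde F(Lx/\sigma)$ replaces $(L,\sigma,\gamma,\Delta)$ by $(1,1,\gamma L,L\Delta/\sigma^2)$ and divides the error by $\sigma^2$. We therefore take $L=\sigma=1$.

In Appendices A–C, $\gamma$ is sufficiently small and $K\ge c_0\gamma^{-2}$, so $A\asymp\gamma$. Implied constants, and constants written $C$, depend only on $m,\tau,W,v,\Delta,c_0$. The notation $\tilde O$ also hides powers of $\log(1/\gamma)$.

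The product $W_s\cdots W_{k-1}$ equals $W^l$ for some $l\ge\lfloor(k-s)/\tau\rfloor$. Hence
$$|c_{k,i}(s,j)-1|\le C\exp(-(k-s)/C).\tag{8}$$

For $T\ge1$, *window $k$* is the set of events with $\max\{1,k-T\}\le s<k$. Let $P_k^T$ be the set of functions on window $k$ that satisfy (4). Let $\pi_{k,i}$ be the projection onto $P_k^T$ of the restriction of $c_{k,i}$, and let $m\varrho^T_{k,i}$ be the distance between them. The projection is characterized by
$$\langle c_{k,i}-\pi_{k,i},\,\pi-\pi_{k,i}\rangle\le0\qquad\text{for all }\pi\in P_k^T.\tag{9}$$

**Lemma 1.** *The numbers $\varrho_{k,i}$ are bounded, and $0\le\varrho_{k,i}-\varrho_{k,i}^T\le C\exp(-T/C)$. For $k>T$, $\varrho^T_{k,i}$ is $\tau$-periodic in $k$. If $\varrho^T$ is its mean over a period and over the workers, then $\varrho$ exists and $0\le\varrho-\varrho^T\le C\exp(-T/C)$.*

*Proof.* Boundedness follows from (8) with $\pi\equiv1$. An element of $P_k$ restricts to an element of $P_k^T$. Conversely, an element of $P_k^T$ extends to $P_k$ by the value $1$ on older events, at a cost bounded by (8). Periodicity follows from that of $W_k$. So all limit points of the averages in Definition 1 lie in $[\varrho^T,\varrho^T+C\exp(-T/C)]$, for every $T$. ∎

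In Appendices B and C we take $T=\lceil\log^2(1/\gamma)\rceil$. Then $\exp(-T/C)$ is smaller than any fixed power of $\gamma$.

## B Proof of Theorem 1: Upper Bound

Fix an instance. Put $\nu_e=g_e-\nabla F(x_e)$ and $H_k=\frac1m\sum_i\nabla F(x_k^{(i)})$, and let $u_k=u_1$ for $k\le1$. The $\nu_e$ are orthogonal in $L^2$, and $\mathbb E\|\nu_e\|^2\le1$. For a random sequence $(Z_k)$ write
$$\|Z_k\|_{\rm av}=\Big(\frac1K\sum_{k=1}^K\mathbb E\|Z_k\|^2\Big)^{1/2}.$$

The function $\Psi(x)=\frac12\|x\|^2-F(x)$ is convex with 2-Lipschitz gradient. Its Bregman divergence $D(y,x)=\Psi(y)-\Psi(x)-\langle\nabla\Psi(x),y-x\rangle$ therefore satisfies
$$\tfrac14\|\nabla\Psi(y)-\nabla\Psi(x)\|^2\le D(y,x)\le\|\nabla\Psi(y)-\nabla\Psi(x)\|\,\|y-x\|.\tag{10}$$

### B.1 A Supporting Lemma

For $\pi\in P_k^T$ define
$$\tilde x_k^\pi=u_{k-T}-\frac\gamma m\sum_{e\in\text{window }k}\pi(e)\nu_e,$$
and let $\tilde u_k$ be this point for $\pi\equiv1$.

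**Lemma 2.** *For every $\pi\in P_k^T$, we have $\mathbb E\,D(\tilde x_k^\pi,u_{k-T})\le\mathbb E\,D(\tilde u_k,u_{k-T})$.*

*Proof.* For $t\in[0,1)$, let $B_t$ consist of the events older than the window and the events in the window with $\pi(e)>t$. By (4), $B_t$ contains every predecessor of each of its members. Let $\mathcal F_t$ be generated by the samples of the events in $B_t$.

By (3) and induction on time, $u_{k-T}$ and all $\nu_e$ with $e\in B_t$ are $\mathcal F_t$-measurable. For $e\notin B_t$ we have $\mathbb E[\nu_e\mid\mathcal F_t]=0$, because $\nu_e$ has mean zero given all the other samples. Hence
$$\tilde x_k^\pi=\int_0^1\mathbb E[\tilde u_k\mid\mathcal F_t]\,dt.$$
Since $D(\cdot,u_{k-T})$ is convex, Jensen's inequality applies to the integral and then to each conditional expectation. ∎

### B.2 Proof of the Bound

Set
$$\Gamma=\|\nabla F(u_k)\|_{\rm av},\qquad M=\max_i\|\nabla F(x_k^{(i)})\|_{\rm av},\qquad S=\|\nabla\Psi(u_{k+1})-\nabla\Psi(u_k)\|_{\rm av}.$$

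**Descent with slack.** We have the identity
$$F(y)=F(x)+\langle\nabla F(x),y-x\rangle+\tfrac12\|y-x\|^2-D(y,x).$$
Apply it to consecutive averaged models, take expectations, sum over $k$, and use (10). This gives
$$\Gamma^2+\frac{S^2}{4\gamma}\le A+\frac\gamma2M^2+\mathcal B,\qquad \mathcal B=\frac1K\sum_k\mathbb E\langle\nabla F(u_k),\nabla F(u_k)-H_k\rangle.\tag{11}$$
By (3) and (8), $\|x_k^{(i)}-u_k\|_{\rm av}\le C\gamma(1+M)$. Hence $M\le2\Gamma+C\gamma$ and $\mathcal B\le C\gamma\Gamma(1+\Gamma)$. Since $A=O(\gamma)$, (11) yields $\Gamma,M=O(\sqrt\gamma)$. It follows that
$$\|u_k-\tilde u_k\|_{\rm av}=\tilde O(\gamma^{3/2}),\qquad\|u_k-u_{k-T}\|_{\rm av}=\tilde O(\gamma).\tag{12}$$

**Decomposition.** Fix $i$ and write $\tilde x_k=\tilde x_k^{\pi_{k,i}}$. Then $\nabla F(u_k)-\nabla F(x_k^{(i)})$ is the sum of
$$T_1=\nabla F(u_k)-\nabla F(\tilde u_k),\qquad T_2=\tilde u_k-\tilde x_k,$$
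$$T_3=\nabla\Psi(\tilde x_k)-\nabla\Psi(\tilde u_k),\qquad T_4=\nabla F(\tilde x_k)-\nabla F(x_k^{(i)}).$$
We bound the contribution of each term to $\mathcal B$.

**Bounding $T_1$ and $T_2$.** By (12), $T_1$ contributes $\tilde O(\gamma^2)$. The term $T_2$ is orthogonal in $L^2$ to $\nabla F(u_{k-T})$, and $\|T_2\|_{\rm av}=\tilde O(\gamma)$. By (12) it also contributes $\tilde O(\gamma^2)$.

**Bounding $T_3$.** Telescoping and (12) give
$$\|\nabla\Psi(\tilde u_k)-\nabla\Psi(u_{k-T})\|_{\rm av}=\tilde O(S+\gamma^{3/2}).$$
By the right inequality in (10), the average of $\mathbb E\,D(\tilde u_k,u_{k-T})$ over $k$ is $\tilde O(\gamma S+\gamma^{5/2})$. By Lemma 2 the same holds for $\tilde x_k$. The left inequality in (10), applied to both points, gives $\|T_3\|_{\rm av}=\tilde O(\sqrt{\gamma S}+\gamma^{5/4})$. So $T_3$ contributes $\tilde O(\gamma\sqrt S+\gamma^{7/4})$.

**Bounding $T_4$.** By (3), with $c=c_{k,i}$ and $\pi=\pi_{k,i}$,
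$$\tilde x_k-x_k^{(i)}=\frac\gamma m\sum_{\rm window}(c-\pi)(e)\,\nu_e+\frac\gamma m\sum_{\rm window}c(e)\nabla F(x_e)+\frac\gamma m\sum_{\rm older}(c(e)-1)g_e.$$
The first term has $L^2$ norm at most $\gamma\varrho^T_{k,i}$. The other two are $\tilde O(\gamma^{3/2})$ in $\|\cdot\|_{\rm av}$.

Let $\Gamma_k^2=\mathbb E\|\nabla F(u_k)\|^2$ and $\varrho_k^T=\frac1m\sum_i\varrho^T_{k,i}$. Averaged over $i$, the contribution of $T_4$ is at most $\frac\gamma K\sum_k\Gamma_k\varrho_k^T+\tilde O(\gamma^2)$. By Lemma 1 the partial sums of $\varrho_k^T-\varrho^T$ are $O(T)$. Summation by parts gives
$$\sum_k\Gamma_k(\varrho^T_k-\varrho^T)\le CT\Big(\Gamma_K+\sum_{k<K}|\Gamma_{k+1}-\Gamma_k|\Big)\le CT(\sqrt K\,\Gamma+K\gamma)=\tilde O(K\gamma).$$
Therefore $T_4$ contributes at most $\gamma\varrho\Gamma+\tilde O(\gamma^2)$.

**Final result.** Substituting into (11),
$$\Gamma^2\le A+\gamma\varrho\Gamma+\tilde O(\gamma\sqrt S+\gamma^{7/4})-\frac{S^2}{4\gamma}\le A+\gamma\varrho\Gamma+\tilde O(\gamma^{5/3}),$$
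where the last step maximizes over $S\ge0$. Hence $\Gamma\le\sqrt A+O(\gamma)$, and so
$$\Gamma^2\le A+\gamma\varrho\sqrt A+\tilde O(\gamma^{5/3}).\qquad\blacksquare$$

## C Proof of Theorem 1: Lower Bound

We first prescribe an ideal trajectory with constant gradient norm $G$. Around it we build an objective that shortens each worker's gradient by about $\gamma\varrho_{k,i}$. We then show that the algorithm follows the ideal trajectory, and finally realize the noise by a finite sum.

### C.1 Construction

**Parameters.** Put
$$\varepsilon=\gamma^{1/25},\qquad \ell=\gamma/m,\qquad\mu=\varepsilon\gamma,\qquad r_{k,i}=\gamma\varrho^T_{k,i},\qquad\Lambda=\gamma\big(1+\sup_{k,i}\varrho_{k,i}\big).$$
Define
$$b_{k,i}(\phi)=\frac{(r_{k,i}-\mu+\phi)_+}{1+\varepsilon},$$
and let $\bar b(\phi)$ be its mean over the workers and over a period of times $k>T$. By Lemma 1, $\bar b(0)=\gamma\varrho+O(\varepsilon\gamma)$.

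Let $\delta=(\Delta-A)/K$ if $K\le\gamma^{-11/4}$, and $\delta=0$ otherwise. In both cases $\delta/\gamma=\Delta/(\gamma K)+O(\gamma^{7/4})$. Define, in this order and with $p,G\ge0$,
$$\gamma'=\gamma\Big(1-\frac{\bar b(0)}{\sqrt A}\Big),\qquad\theta=\frac{\sqrt{\delta/\gamma}}{\varepsilon},\qquad\omega=\frac{\gamma'}{1+\theta},\qquad q=\frac{m\ell^2}{(1+\theta)^2\,\omega(2-\omega)},$$
$$p^2=\frac{\delta+(1-\varepsilon^2)\theta q\omega}{\gamma'},\qquad\beta=\gamma'p,\qquad G^2=p^2+q.$$
Then $\theta=O(\sqrt\gamma/\varepsilon)$ and $\omega\asymp q\asymp\gamma$.

If $\delta=0$, then $\theta=p=\beta=0$. If $\delta>0$, then $\delta/\gamma\ge\gamma^{7/4}/C$, so $\theta q=o(\delta/\gamma)$ and $p\sim\varepsilon\theta$. In both cases
$$p^2\ge2\theta q,\qquad\theta q\omega\ge\frac{\gamma\beta}{C\varepsilon}.\tag{13}$$

We also have $\gamma'G^2=\delta+(1+2\theta)q\omega-\varepsilon^2\theta q\omega$, and $(1+2\theta)q\omega=\frac{\gamma^2}{2m}(1+O(\theta^2+\gamma))$. Thus $\gamma'G^2=\gamma A+O(\varepsilon\gamma^{5/2})$, which gives
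$$G^2=A+\gamma\varrho\sqrt A+O(\varepsilon\gamma^{3/2}).\tag{14}$$

**Coordinates.** Let $N$ be an integer with $N^2\ge mK$. No constant below depends on $N$. A *labeling* $\xi$ assigns a label in $\{1,\dots,N^2\}$ to each event of time at most $K$. A *history* is an injective labeling. Under a labeling $\xi$, the *name* of the event $e=(s,j)$ is defined recursively by
$$\mathsf n_\xi(e)=\big(s,\ \xi(e),\ \{\mathsf n_\xi(e'):e'\to e\}\big).$$
We call $s$ the time of the name. The objective will be defined on the space with orthonormal basis $\mathbf e_0$, $\mathbf e_*$, and one vector $\mathbf e_{\mathsf n}$ for each name. Within a history, distinct events have distinct names, so a function on events can be regarded as a vector in this space.

The definition of names has the following consequence.

> **(P)** Let $\xi,\xi'$ be histories, and let $\bar\pi$ be a function on all events that satisfies (4). Regard $\bar\pi$ as a vector through $\xi$, and read this vector as a function on events through $\xi'$. The resulting function satisfies (4).

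Indeed, suppose that $e_1\to e_2$ and that the value read at $e_2$ is positive. Then $\mathsf n_{\xi'}(e_2)=\mathsf n_\xi(\tilde e_2)$ for some event $\tilde e_2$. Comparing third components, $\mathsf n_{\xi'}(e_1)=\mathsf n_\xi(\tilde e_1)$ for some $\tilde e_1\to\tilde e_2$. Now use $\bar\pi(\tilde e_1)\ge\bar\pi(\tilde e_2)$.

**Ideal trajectory.** For a history $\xi$, which we usually omit from the notation, define
$$y_1=\sqrt q\,\mathbf e_*,\qquad y_{k+1}=(1-\omega)y_k+\frac\ell{1+\theta}\sum_j\mathbf e_{\mathsf n_\xi(k,j)},$$
$$h_k=y_k-p\,\mathbf e_0,\qquad w_k=k\beta\,\mathbf e_0+\theta y_k,\qquad u_k^*=w_k+h_k,\qquad z_k^*=w_k+2h_k.$$
The choice of $q$ gives $\|y_k\|^2=q$, so $\|h_k\|=G$. Put $\hat h_k=h_k/G$. A direct computation gives
$$u^*_{k+1}=u_k^*-\gamma'h_k+\ell\sum_j\mathbf e_{\mathsf n_\xi(k,j)}.\tag{15}$$
The initial point is $u_1=u_1^*$, which does not depend on $\xi$.

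For $k'\le k$, the vector $y_{k,\xi}-(1-\omega)^{k-k'}y_{k',\xi}$ is supported on times at least $k'$. It is therefore orthogonal to $y_{k',\xi'}$ for every history $\xi'$. Hence
$$\langle y_{k,\xi},y_{k',\xi'}\rangle\le q(1-\omega)^{|k-k'|},\quad\text{with equality if }\xi=\xi'.\tag{16}$$

**Objective.** As a vector, $c_{k,i}-1$ will always mean the restriction to window $k$. We add an index $i=0$ for the averaged model, with $c_{k,0}=\pi_{k,0}\equiv1$ and $r_{k,0}=0$. Let $d_{k,i}$ be the unit vector along $c_{k,i}-\pi_{k,i}$ on window $k$, or zero if $r_{k,i}=0$. Thus $\ell(c_{k,i}-\pi_{k,i})=r_{k,i}d_{k,i}$.

With $1\le k\le K$, $0\le i\le m$, and $\xi$ ranging over histories, define
$$R(z)=\max_{k,i,\xi}\langle d_{k,i},\,z-2\ell\pi_{k,i}\rangle,\qquad\psi(t)=\tfrac12\max_{0\le b\le\Lambda}(bt-\varepsilon b^2),$$
$$t_{k,\xi}(z)=R(z)+\langle\hat h_k,z-z_k^*\rangle-2\mu,$$
$$f_{k,\xi}(z)=-k\delta+\tfrac14\|z-w_k\|^2-\psi(t_{k,\xi}(z)),$$
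$$f=\min_{k,\xi}f_{k,\xi},\qquad F(x)=\max_z\Big\{f(z)-\tfrac12\|z-x\|^2\Big\}.$$
The function $\psi$ is convex, nondecreasing and $\Lambda/2$-Lipschitz, and it vanishes on $(-\infty,0]$.

### C.2 Lemmas

**Lemma 3.** *$F$ satisfies Assumptions 1 and 2. Moreover, let $Q(z)=\frac14\|z-w\|^2+Q_0$ satisfy $Q\ge f$ everywhere. If $Q-f\le\epsilon$ at the point $z=2x-w$, then*
$$\|\nabla F(x)-(x-w)\|\le2\sqrt\epsilon.$$

*Proof.* The function $\frac14\|z\|^2-f(z)$ is a maximum of convex functions. So $F+\frac12\|\cdot\|^2$ is the conjugate of the $\frac12$-strongly convex function $\frac12\|z\|^2-f(z)$. It is therefore convex with 2-Lipschitz gradient. By co-coercivity of that gradient, $\nabla F$ is 1-Lipschitz.

The maximum of $Q(z)-\frac12\|z-x\|^2$ equals $\frac12\|x-w\|^2+Q_0$ and is attained at $z=2x-w$. So the function $\frac12\|\cdot-w\|^2+Q_0-F$ is nonnegative, has 2-Lipschitz gradient, and is at most $\epsilon$ at $x$. Its gradient at $x$ thus has squared norm at most $4\epsilon$.

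It remains to bound the initial gap. Taking $\pi=0$ in (9) gives $\langle d_{k,i},\pi_{k,i}\rangle\ge0$. Hence $R(z)\le\|z-w_k\|+\theta\sqrt q$ for every $k$ and $\xi$. Also $\langle\hat h_k,z-z_k^*\rangle\le\|z-w_k\|-2G$. So $t_{k,\xi}(z)\le2\|z-w_k\|$, and
$$F\ge f\ge-K\delta-\Lambda^2.$$
The majorant $Q=\frac14\|z-w_1\|^2$ gives $F(u_1)\le G^2/2$. By (14), the gap is at most $K\delta+A\le\Delta$. ∎

**Lemma 4.** *Let $z=z^*_{k,\xi}+a$, where $\|a\|=O(\gamma)$ and $a_0:=\langle a,\mathbf e_0\rangle\ge-2\varepsilon^2\gamma$. Then*
$$f(z)\ge f_{k,\xi}(z)-O(\varepsilon^{-3}\gamma^{5/2}).$$

*Proof.* Compare with another pair $(k',\xi')$, whose quantities we mark with primes. Put $j=k-k'$ and $Y=\|y-y'\|$. Since $\|y\|=\|y'\|$,
$$\langle y,y-y'\rangle=-\langle y',y-y'\rangle=Y^2/2.$$
By (16), $Y^2\ge2q\omega|j|-q\omega^2j^2$.

We have $w-w'=j\beta\mathbf e_0+\theta(y-y')$ and $z-w=2h+a$. Apart from the terms involving $\psi$, the difference $f_{k',\xi'}(z)-f_{k,\xi}(z)$ is therefore at least
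$$j(\delta-\beta p)+\tfrac12\theta Y^2+\tfrac12j\beta a_0-\tfrac12\theta Y\|a\|+\tfrac14j^2\beta^2.$$
Now use three facts:

- $\delta-\beta p=-(1-\varepsilon^2)\theta q\omega$.
- $\frac12Y\|a\|\le\frac14\varepsilon^2Y^2+\|a\|^2/(4\varepsilon^2)$.
- $\beta^2\ge\omega^2p^2\ge2\theta q\omega^2$ by (13), so the terms in $j^2$ have a nonnegative sum.

They show that the expression is at least
$$\theta q\omega\Big[\big(1-\tfrac{\varepsilon^2}2\big)|j|-(1-\varepsilon^2)j\Big]+\tfrac12j\beta a_0-O(\varepsilon^{-3}\gamma^{5/2}).\tag{17}$$

For the terms involving $\psi$, note that $z^*-z^{*\prime}=j\beta\mathbf e_0+(2+\theta)(y-y')$. Hence
$$t_{k',\xi'}(z)-t_{k,\xi}(z)=\langle\hat h',z^*-z^{*\prime}\rangle+\langle\hat h'-\hat h,a\rangle\le\frac{-j\beta p-Y^2+Y\|a\|}G\le\beta(-j)_++\frac{\|a\|^2}{4G}.$$
So these terms lower the difference by at most $\Lambda\beta(-j)_++O(\gamma^{5/2})$.

Combine this with (17). For $j>0$, the terms proportional to $j$ total at least $j\varepsilon^2(\frac12\theta q\omega-\gamma\beta)$. For $j<0$, they total at least $|j|(\theta q\omega-C\gamma\beta)$. Both quantities are nonnegative by (13). ∎

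**Lemma 5 (Gradient at a worker).** *Fix a history, $1\le k\le K$ and $0\le i\le m$. Let $o$ be a vector with $\|o\|\le\varepsilon^2\gamma$ that vanishes on all names with times in $[k-2T,k+T]$. Put $\phi=\langle\hat h_k,o\rangle$ and $b=b_{k,i}(\phi)$. At the point $x=u_k^*+o+\ell(c_{k,i}-1)$,*
$$\nabla F(x)=h_k+o-b\hat h_k+\big[\ell(c_{k,i}-1)-b\,d_{k,i}\big]+O(\varepsilon^4\gamma).$$

*Proof.* Drop the indices $k,i$ from $c,\pi,d,r$. Since $|\phi|<\mu$, we have $0\le b\le r\le\Lambda$. By the definitions of $\psi$ and $R$, the quadratic
$$Q(z)=-k\delta+\tfrac14\|z-w_k\|^2-\tfrac b2\Big(\langle d,z-2\ell\pi\rangle+\langle\hat h_k,z-z_k^*\rangle-2\mu\Big)+\tfrac12\varepsilon b^2$$
satisfies $Q\ge f_{k,\xi}\ge f$. Its center is $w=w_k+b(d+\hat h_k)$, and $x-w$ is the claimed gradient.

Let $z=2x-w=z_k^*+a$, where
$$a=2o+2\ell(c-1)-b(d+\hat h_k).$$
Then $\|a\|=O(\gamma)$ and $a_0=2\langle o,\mathbf e_0\rangle+bp/G\ge-2\varepsilon^2\gamma$, so Lemma 4 applies. Write $\approx$ and $\lesssim$ for equality and inequality up to an error of norm $\tilde O(\gamma^{3/2}/\varepsilon)$.

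*The linear terms of $Q$.* On any $O(T)$ consecutive times, $\hat h_k$ has norm $\tilde O(\sqrt\gamma)$. Hence $\langle\hat h_k,a\rangle\approx2\phi-b$.

On a name of $\xi$ of time $s<k$, the coordinate of $z_k^*$ is $2\ell(1+O(\theta))(1-\omega)^{k-1-s}$. On all other names it is zero. Extend $\pi$ to $\bar\pi$ by the value $1$ on older events and $0$ on later ones, so that $\bar\pi$ satisfies (4). On the names with times in $[k-2T,k+T]$,
$$z\approx2\ell\bar\pi+(2r-b)d.\tag{18}$$
In particular $\langle d,z-2\ell\pi\rangle\approx2r-b$.

*The function $R$.* Consider the term $(k',i',\xi')$ of the maximum that defines $R(z)$.

- If window $k'$ meets window $k$, then (18) holds at all its times. By (P) and (9), the term is $\lesssim2r-b$.
- Otherwise, at the times of window $k'$, $z\approx2o+2\ell\bar\pi'$, where $\bar\pi'$ is a constant in $[0,1]$ on the names of $\xi$ and zero elsewhere. By (P) and (9), the term is $\lesssim2\|o\|$.

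Thus $R(z)\lesssim\max\{2r-b,\,2\|o\|\}$.

*Comparison of $Q$ and $f_{k,\xi}$.* If $b>0$, then $2r-b\ge r\ge\mu-\|o\|\ge2\|o\|$. Therefore
$$t_{k,\xi}(z)\lesssim2(r+\phi-\mu-b)=2\varepsilon b,$$
and the expression in large parentheses in $Q$ is $\approx2\varepsilon b$. If $b=0$, then $r+\phi\le\mu$ and $\|o\|+\phi\le\mu$, so $t_{k,\xi}(z)\lesssim0$. Since $\psi(2\varepsilon b)=\frac12\varepsilon b^2$, both cases give
$$Q(z)-f_{k,\xi}(z)=\tilde O(\gamma^{5/2}/\varepsilon).$$

By Lemma 4, $Q(z)-f(z)=O(\varepsilon^{-3}\gamma^{5/2})$. By Lemma 3, the gradient error is $O(\varepsilon^{-3/2}\gamma^{5/4})$, which is $O(\varepsilon^4\gamma)$. ∎

**Lemma 6 (Tracking).** *Fix a history $\xi$, and run (3) with $g_e=\nabla F(x_e)-\mathbf e_{\mathsf n_\xi(e)}$. Then $\|u_k-u_k^*\|\le2\varepsilon^2\gamma$ for all $k\le K$.*

*Proof.* Put $o_k=u_k-u_k^*$. Then $o_1=0$, and by (15),
$$o_{k+1}=o_k-\gamma H_k+\gamma'h_k.\tag{19}$$

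*One step.* Suppose that $\|o_s\|\le\gamma$ for all $s\le k$. If all true gradients before a time $s\le k$ have norm at most $2G$, then (3) and (8) give
$$x_s^{(i)}=u_s^*+o_s+\ell(c_{s,i}-1)+O(\gamma^{3/2}).\tag{20}$$
Lemma 5 with $o=0$, together with smoothness, then gives $\nabla F(x_s^{(i)})=h_s+O(\gamma)$. This again has norm at most $2G$. By induction (20) holds for all $s\le k$ with a uniform constant, and (19) gives $\|o_{k+1}-o_k\|=O(\gamma^2)$.

*One block.* Split time into blocks of length $B=\lceil\gamma^{-1/2}\rceil$. We show by induction that $\|o_{k_0}\|\le\varepsilon^2\gamma$ at the start $k_0$ of each block. Put $o=o_{k_0}$, $\hat h=\hat h_{k_0}$ and $\phi=\langle\hat h,o\rangle$.

Throughout the block, the one-step bound gives $o_k=o+O(\gamma^{3/2})$. This proves the lemma inside the block. Also $\hat h_k=\hat h+O(\gamma^{1/4})$ by (16).

Let $\Pi_k$ be the projection onto the names with times in $[k-2T,k+T]$. Apply Lemma 5 to $o-\Pi_ko$, and use (20) and smoothness. Since $\gamma^{1/4}\le\varepsilon^4$, we obtain
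$$H_k=h_k+o-\Big(\frac1m\sum_{i=1}^mb_{k,i}(\phi)\Big)\hat h+V_k+O(\varepsilon^4\gamma+\|\Pi_ko\|),$$
where $V_k$ is supported on window $k$ and $\|V_k\|=O(\gamma)$.

Each coordinate is involved in $V_k$ or $\Pi_k$ for only $O(T)$ values of $k$. By Cauchy–Schwarz, summing over the block,
$$\Big\|\sum_kV_k\Big\|+\sum_k\|\Pi_ko\|=O(\gamma\sqrt{BT})=O(B\varepsilon^4\gamma).$$
By periodicity, $\sum_k\frac1m\sum_ib_{k,i}(\phi)=B\,\bar b(\phi)+O(T\gamma)$. By (14), $G/\sqrt A=1+O(\sqrt\gamma)$, so
$$(\gamma-\gamma')h_k=\gamma\,\bar b(0)\hat h+O(\varepsilon^4\gamma^2).$$

Finally, $\bar b$ is nondecreasing and $\frac1{1+\varepsilon}$-Lipschitz. So $\bar b(\phi)-\bar b(0)=\kappa\phi$ for some $\kappa\in[0,\frac1{1+\varepsilon}]$. Summing (19) over the block yields
$$o_{k_0+B}=\big(I-\gamma B(I-\kappa\hat h\hat h^\top)\big)o+O(\gamma B\,\varepsilon^4\gamma).$$
The matrix has norm at most $1-\gamma B\varepsilon/2$. Therefore
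$$\|o_{k_0+B}\|\le\big(1-\gamma B\varepsilon/2+C\gamma B\varepsilon^2\big)\varepsilon^2\gamma\le\varepsilon^2\gamma.\qquad\blacksquare$$

### C.3 Realizing the Noise

The noise in Lemma 6 must come from one oracle that sees only the query point and a fresh sample. To arrange this, add a *tag* coordinate $\mathbf e'_{\mathsf n}$ for each name. The objective does not depend on the tags, and they are initially zero. For each history, consider the run with
$$g_e=\nabla F(x_e)-\mathbf e_{\mathsf n_\xi(e)}-N^{-1}\mathbf e'_{\mathsf n_\xi(e)}.$$
Its non-tag part is the run of Lemma 6. Let $\mathcal X$ be the finite set of all query points of all these runs.

By (3), the tag part of a query point $x_e$ is supported exactly on the set $\mathcal P=\{\mathsf n_\xi(e'):e'\to e\}$. By Assumption 5, the time $s$ of $e$ is one more than the largest time in $\mathcal P$, or $1$ if $\mathcal P$ is empty. So each point $x\in\mathcal X$ determines the pair $(s,\mathcal P)$.

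The data set has $N^2$ ordinary samples $l=1,\dots,N^2$ and $2N$ exceptional samples. For $x\in\mathcal X$ and ordinary $l$, put
$$\nu(x,l)=-\mathbf e_{(s,l,\mathcal P)}-N^{-1}\mathbf e'_{(s,l,\mathcal P)}.$$
For exceptional $l$, put $\nu(x,l)=-\frac1{2N}\sum_{l'\le N^2}\nu(x,l')$. For a uniformly drawn sample, this noise has mean zero and variance
$$\frac{N^2+N/2}{N^2+2N}\,(1+N^{-2})\le1.$$

Let $R_0>0$ be less than half the smallest distance between points of $\mathcal X$, and let $\Theta(y)=(1-\|y\|^2/R_0^2)_+^2\,y$. Define the losses
$$F_l(x)=F(x)+\sum_{\bar x\in\mathcal X}\langle\nu(\bar x,l),\Theta(x-\bar x)\rangle.$$
Their average is $F$. For $t=\|y\|^2/R_0^2\le1$, the Jacobian of $\Theta$ is symmetric with eigenvalues $(1-t)^2$ and $(1-t)(1-5t)$, which lie in $[-1,1]$. It is the identity at $y=0$. So $g(x;l)=\nabla F_l(x)$ satisfies Assumption 3 everywhere, and equals $\nabla F(x)+\nu(x,l)$ on $\mathcal X$.

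### C.4 Final Result

As $N\to\infty$, the probability that all $mK$ drawn samples are ordinary and distinct tends to one. On this event the samples form a history, and by induction on time the algorithm follows the corresponding run.

Lemma 5 with $i=0$ and $o=0$ gives $\nabla F(u_k^*)=h_k+O(\varepsilon^4\gamma)$. By Lemma 6 and (14), for every $k\le K$,
$$\|\nabla F(u_k)\|^2=G^2+O(\varepsilon^2\gamma^{3/2})=A+\gamma\varrho\sqrt A+O(\gamma^{3/2+1/25}).$$
Together with Appendix B, this proves Theorem 1. ∎

## D Proofs of Corollaries 1 and 2

Corollary 1 follows because the remainder in Theorem 1 is uniform in $K$.

For Corollary 2, note that $A$ is minimized at $\gamma_K=\sqrt{2m\Delta/K}$, with value $A^*=\sqrt{2\Delta/(mK)}$. Theorem 1 at $\gamma_K$ gives the upper bound. For the lower bound we consider three ranges, with $\gamma_0$ a small constant.

**Small rates, $\gamma\le\gamma_K/4$.** Use no noise, $u_1=0$, and a function on $\mathbb R$ whose derivative is $-p$ up to the point $\gamma p(K+C)$ and then rises to zero at unit rate. By (3) and (8), all workers stay in the linear part for a suitable $C$. The initial gap equals $\Delta$ when $p^2=\Delta/(\gamma(K+C)+\frac12)$. The error is then $p^2\ge(2-o(1))A^*$.

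**Large rates, $\gamma\ge\gamma_0$.** Take $F(x)=x^2/2$, $u_1=0$ and noise $\pm1$. Then $\mathbb E\,u_k^2\ge\gamma_0^2/m$ for all $k\ge2$.

**Intermediate rates.** On $[\gamma_K/4,\gamma_0]$ Theorem 1 applies, and gives $\mathcal E_K(\gamma)\ge A/2$ if $\gamma_0$ is small enough. Suppose that $\mathcal E_K(\gamma)\le\mathcal E_K(\gamma_K)$. Then $\gamma=O(K^{-1/2})$, so Theorem 1 gives $A\le A^*+O(K^{-3/4})$. Since $A=\frac{A^*}2(\gamma/\gamma_K+\gamma_K/\gamma)$, this forces $\gamma/\gamma_K\to1$. Hence
$$\mathcal E_K(\gamma)\ge A^*+\varrho\,\gamma_K\sqrt{A^*}-o(K^{-3/4}).$$
Undoing the normalization gives the stated formula. ∎

## E Proofs of Propositions 1–3

**Proposition 1.** If $c\equiv1$, then clearly $\varrho=0$. Conversely, let $\varrho=0$. By Lemma 1, $\varrho^T=0$ for every $T$, so by periodicity all weights are at most $1$.

The case $n=1$ is trivial. If $n\ge2$ and $\tau\ge2$, then $c_{2,i}(1,i)=n>1$, a contradiction. If $\tau=1$, then $c_{3,i}(1,i)=n\sum_jW_{ji}^2\ge1$, with equality only if column $i$ of $W$ is $\mathbf 1/n$. So every worker's column is $\mathbf 1/n$, and $c\equiv1$. ∎

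**Proposition 2.** Put $a=1-\alpha$ and $a'=1-(m+1)\alpha$. Diagonalizing $W_\alpha$ gives, at lag $t=k-s$,
$$c_{k,i}(s,j)-1=(m+1)a^t\Big(\mathbf 1\{i=j\}-\frac1m\Big)+\frac{a'^{\,t}}m.$$
At $\alpha=2/(m+2)$ we have $a=|a'|=m/(m+2)$. The choice $\pi\equiv1$ gives
$$\varrho^2\le\frac{(m+1)^2(m-1)+1}{m^3}\cdot\frac{m^2}{4(m+1)}\le\frac m4.$$

For the lower bound we may assume $m\ge2$. Use only the constraint $\pi\le1$, and only the entries with $j=i$. With $m'=m-1/m$, these entries satisfy $c-1\ge m'a^t-1/m$. Hence
$$m^2\varrho^2\ge\sum_{t\ge1}\Big(m'^2a^{2t}-\frac{2m'a^t}m\Big)=\frac{m'^2a^2}{1-a^2}\Big(1-\frac{2(1+a)}{mm'a}\Big).$$
Since $a>\frac{m-1}{m+1}$, we have $\frac{a^2}{1-a^2}>\frac{(m-1)^2}{4m}$. Thus $\varrho^2\ge(1-O(1/m))\,m/4$. ∎

**Proposition 3.** Consider a worker in PASGD that has made $t$ local steps since the last averaging. Its weights are $m$ on its own last $t$ events, $0$ on the other workers' last $t$ events, and $1$ on all older events. Clipping these weights to $[0,1]$ gives an element of $P_k$, which must then be the projection. So $\varrho_{k,i}=\frac{m-1}m\sqrt t$, and averaging over $t$ gives the first formula.

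For $W=\lambda I+(1-\lambda)J$, all entries are positive, so each event is a predecessor of all later events. At lag $t$ we have $c-1=\lambda^t(m\mathbf 1\{i=j\}-1)$. Let $\pi=\min\{c,1\}$ at lag $1$, and $\pi=1$ at larger lags. Then $\pi\in P_k$. We claim that it is the projection.

The residual $c-\pi$ vanishes wherever $\pi\ne1$. At lag $1$ it is nonnegative, with sum $(m-1)|\lambda|$. At each lag $t\ge2$ it sums to zero, and its negative entries sum to $-(m-1)|\lambda|^t$.

For $\pi'\in P_k$, each superlevel set of $1-\pi'$ either lies within lag $1$, or consists of all lags below some $t\ge2$ together with a subset of lag $t$. The residual has a nonnegative sum on every such set. Therefore
$$\langle c-\pi,\pi'-\pi\rangle=-\langle c-\pi,1-\pi'\rangle\le0,$$
which proves the claim.

The squared norm of the residual is $(m-1)\chi\lambda^2$ at lag $1$ and $m(m-1)\lambda^{2t}$ at lag $t\ge2$. Summing over $t$ and dividing by $m^2$ gives (7). ∎
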